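\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Shi}{Shi}
\newcommand{\srg}[1]{\mathrm{SRG}(#1)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
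\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}

\title{When One Scaled Relative Graph Determines a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the inverse problem for the Scaled Relative Graph (SRG) of a linear
time-invariant system on a fixed finite horizon. Among real scalar systems of
finite, possibly fractional, relative degree, one SRG determines the entire
input-output operator on that horizon. Rationality is not required. For
strictly proper real state-space models with $m\geq2$ inputs, $m$ outputs and
at least $m$ states, we give an explicit open and dense class within which one
SRG determines the transfer matrix up to orthogonal similarity and
transposition. Both results use only an arbitrarily small neighbourhood of the
point where the closed SRG meets the real axis. Uniqueness can fail with dead
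time, for non-generic models, and on the infinite horizon.
\end{abstract}

\maketitle

\section{Introduction}

The Scaled Relative Graph (SRG) represents an operator by a subset of the
complex plane. It originates in the work of Ryu, Hannah and Yin on
optimisation algorithms~\cite{RHY}, and was developed into a graphical method
for feedback systems in~\cite{CFS}. Its hard version~\cite{CKS}, which is built
from signals on finite time intervals, also accommodates unstable systems.

For linear systems, the passage from the operator to the picture is now well
understood. The SRG of a bounded operator is the image of a numerical
range~\cite{Pates}. Nauta and Pates~\cite{NP} showed that the closed SRG of any
closed linear operator is an intersection of annuli, whose radii are maximum
and minimum gains. They applied this to the truncations $\bT^\tau$ of a linear
time-invariant (LTI) system to the interval $[0,\tau]$, and computed the limit
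of $\srg{\bT^\tau}$ as $\tau\to\infty$. For rational transfer matrices the hard
SRG was also computed in~\cite{KBTD}, and discrete-time and data-based
constructions appear in~\cite{NP2}.

This leaves the opposite question: how much of the system survives in the
picture? On the infinite horizon a great deal is lost. The limit in~\cite{NP}
depends only on the set of values of $T(s)$ in the right half-plane, and so
carries no frequency information. For a system with many inputs and outputs
one expects a further loss, since a matrix-valued function is reduced to one
planar set. The closest earlier questions that we know of use much richer
data. Resolvent norms on the whole complex plane do not determine a matrix up
to unitary similarity~\cite{GT}, and neither do all the singular values of the
resolvent~\cite{FR}. Kalisch~\cite{Kalisch} studied what unitary equivalence
implies for Volterra operators with smooth kernels.

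We prove that before the limit is taken, typically nothing is lost except
obvious symmetries. In Section~\ref{sec:scalar} we show that for real scalar
systems of finite relative degree, $\srg{\bT^\tau}$ determines $\bT^\tau$
(Theorem~\ref{thm:scalar}). The systems may be unstable or irrational, and may
contain internal delays. In Section~\ref{sec:mimo} we show that within an
explicit generic class of strictly proper real state-space models,
$\srg{\bT^\tau}$ determines the number of channels, the order, and the whole
transfer matrix up to orthogonal similarity and transposition
(Theorem~\ref{thm:mimo}). In both cases the horizon $\tau>0$ is arbitrary, and
the information is read from the exponentially thin gap between the SRG and
the real axis. Section~\ref{sec:examples} shows what can go wrong without the
hypotheses.

Two known ideas enter the proofs. The first is the exponential growth of
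resolvents of truncated convolution operators, familiar from the theory of
pseudospectra~\cite{Reddy}. The second is that exponentially accurate
asymptotics determine a function on a finite interval, which is the principle
behind Simon's local Borg--Marchenko theorem~\cite{Simon,Bennewitz}.

\section{Preliminaries}

\subsection{Basic notation}
A horizon $\tau>0$ is fixed throughout. Operators are written in bold and act
on $\mathcal{L}_2([0,\tau];\Cx^m)$. We write $(\cdot)^*$ for the adjoint and
$(\cdot)^\top$ for the transpose without conjugation. The set
$\Aa^{m\times m}$ consists of the matrix functions that are bounded and
analytic on some half-plane $\Re s>\sigma_0$. It contains the causally
extendible transfer functions used in~\cite{NP}. Such a function is
\emph{real} if it is real for large real $s$. Finally,
$\Shi(x)=\int_0^x t^{-1}\sinh t\,dt$.

\subsection{LTI operators on a finite horizon}
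Let $\sigma\geq0$ and let $F$ be bounded on the line $\Re s=\sigma$. Define
$\bF^{\tau,\sigma}u$ as follows: extend $u$ by zero, multiply its Laplace
transform by $F$ on this line, invert the two-sided transform, and restrict to
$[0,\tau]$. By Plancherel's theorem,
\begin{equation}\label{eq:line}
 \norm{\bF^{\tau,\sigma}}\leq e^{\sigma\tau}\sup_{\Re s=\sigma}\norm{F(s)}.
\end{equation}
If $F$ is bounded and analytic on $\Re s\geq\sigma$, this operator is causal
and does not depend on $\sigma$. We then denote it by $\bF^\tau$. It is the
truncated operator of~\cite{NP}. The map $F\mapsto\bF^\tau$ is linear and
multiplicative on $\Aa^{m\times m}$, and it sends $e^{-\tau s}I$ to zero.

Moving the line past a pole produces an operator of finite rank. Let $\bE_p$
be the integral operator with kernel $e^{p(t-t')}$ on the whole square
$[0,\tau]^2$. On scalar functions it has rank one, and
$\norm{\bE_p}=\sinh(\tau p)/p$ for $p>0$.

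\begin{lemma}\label{lem:split}
Let $F(s)=F_0(s)+\sum_{j=1}^lR_j/(s-p_j)$, where $F_0$ is bounded and analytic
on $\Re s\geq\sigma\geq0$ and $\Re p_j>\sigma$. Then
$\bF^\tau=\sum_jR_j\bE_{p_j}+\bF^{\tau,\sigma}$.
\end{lemma}

\begin{proof}
By linearity it is enough to consider $F(s)=1/(s-p)$. The kernel of $\bF^\tau$
is $e^{p(t-t')}$ for $t>t'$ and zero otherwise. The kernel of
$\bF^{\tau,\sigma}$ is $-e^{p(t-t')}$ for $t<t'$ and zero otherwise.
\end{proof}

\subsection{Scaled Relative Graphs}
For a bounded linear operator $\bT$,
\[
 \srg{\bT}=\Bigl\{\frac{\norm{\bT u}}{\norm{u}}e^{\pm i\angle(u,\bT u)}:u\neq0\Bigr\},
 \qquad \cos\angle(u,y)=\frac{\Re\langle u,y\rangle}{\norm{u}\norm{y}},
\]
with the point $0$ assigned to $u$ when $\bT u=0$. By the cosine rule, the
points assigned to $u$ lie at distance $\norm{(\bT-\alpha\id)u}/\norm{u}$ from
$\alpha\in\R$. The shortest and longest distances from $\alpha$ to the SRG are
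therefore the minimum and maximum gains of $\bT-\alpha\id$. Conversely,
$\cl\srg{\bT}$ is the intersection over $\alpha\in\R$ of the closed annuli with
centre $\alpha$ and these two radii~\cite[Corollary~1]{NP}.

Our data will be the function
\[
 r_T(\alpha)\coloneqq\operatorname{dist}\bigl(\alpha,\srg{\bT^\tau}\bigr),
 \qquad\alpha\in\R .
\]
We say that two SRGs \emph{agree near} $d$ if their closures have the same
intersection with some neighbourhood of $d$.

\begin{lemma}\label{lem:germ}
Let $T\in\Aa^{m\times m}$ satisfy $T(s)\to dI$ uniformly as $\Re s\to\infty$,
where $d\in\R$. Then $d$ is the only real point of $\cl\srg{\bT^\tau}$, and
\[
 1/r_T(\alpha)=\norm{(\bT^\tau-\alpha\id)^{-1}}\qquad(\alpha\neq d).
\]
If the SRGs of two such systems agree near $d_1$, then $d_1=d_2$ and
$r_{T_1}=r_{T_2}$ near $d_1$.
\end{lemma}

\begin{proof}
For every complex $\alpha\neq d$ we have $(T-\alpha I)^{-1}\in\Aa^{m\times m}$.
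So the spectrum of $\bT^\tau$ is $\{d\}$, and the formula follows. As a boundary
point of the spectrum, $d$ is an approximate eigenvalue, and hence
$r_T(d)=0$. For the last claim, note that a point of the closed SRG nearest to
$\alpha$ lies within $2|\alpha-d|$ of $d$.
\end{proof}

\section{Recovery of scalar systems from the SRG}\label{sec:scalar}

The result of this section needs an assumption only on how the response of the
system begins.

\begin{definition}\label{def:reldeg}
A real scalar $T\in\Aa$ has \emph{finite relative degree} if there are real
numbers $d$, $h\neq0$ and $\nu>0$ such that
\[
 T(s)=d+hs^{-\nu}+o\bigl((\Re s)^{-\nu}\bigr)
 \qquad\text{as }\Re s\to\infty,\text{ uniformly in }\Im s.
\]
\end{definition}

Every non-constant proper real-rational function qualifies. So does $d+\hat g$
whenever $g$ is real, $e^{-\sigma t}g(t)$ is integrable for some $\sigma$, and
$g(t)\sim ht^{\nu-1}/\Gamma(\nu)$ as $t\downarrow0$. The property is unaffected
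by adding $e^{-bs}Q(s)$ with $b>0$ and real $Q\in\Aa$.

We first describe the gap between the SRG and the real axis. Put
$\rho=|h/\alpha|^{1/\nu}$. Fix $\theta\in(0,1)$ larger than the real part of
every $z\neq1$ with $\Re z>0$ and $z^{-\nu}=\pm1$. There are finitely many such
$z$, all on the unit circle.

\begin{lemma}\label{lem:gap}
Let $T$ have finite relative degree, with $d=0$ and $h>0$. Then $T$ is strictly
decreasing on some interval $[x_0,\infty)$, and its inverse $p(\alpha)$
satisfies $p(\alpha)\sim\rho$. Let $\bM=\bF^{\tau,\theta\rho}$, where
$F=1/(T-\alpha)$. As $\alpha\to0$,
\begin{equation}\label{eq:Mbound}
 \sup_{\Re s=\theta\rho}|F(s)|=O(1/|\alpha|),\qquad
 \norm{\bM}\leq e^{\theta\tau\rho+o(\rho)}.
\end{equation}
For small $\alpha<0$ we have $(\bT^\tau-\alpha\id)^{-1}=\bM$. For small
$\alpha>0$ we have $(\bT^\tau-\alpha\id)^{-1}=\bL+\bM$, where
$\bL=\bE_p/T'(p)$ and
\begin{equation}\label{eq:Lnorm}
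 \norm{\bL}=-\frac{d}{d\alpha}\Shi\bigl(\tau p(\alpha)\bigr)=e^{\tau\rho+o(\rho)}.
\end{equation}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $T'(x)\sim-\nu hx^{-\nu-1}$ for real $x\to\infty$, which
proves the claims about $p$. The functions $T(\rho z)/|\alpha|$ converge to
$z^{-\nu}$ uniformly on $\Re z\geq\theta/2$. On $\Re z\geq\theta$, the function
$z^{-\nu}+1$ is bounded away from zero. The same holds for $z^{-\nu}-1$ outside
any small disc about its simple zero $z=1$. This proves the first bound
in~\eqref{eq:Mbound}, and the second follows from~\eqref{eq:line}.

For $\alpha<0$ it also shows that $F$ is bounded and analytic on
$\Re s\geq\theta\rho$. For $\alpha>0$, Rouch\'e's theorem shows that $F$ has
exactly one pole there. This pole is $p(\alpha)$, and its residue is
$1/T'(p)=p'(\alpha)$. Now apply Lemma~\ref{lem:split} and the formula for
$\norm{\bE_p}$.
\end{proof}

Integrating~\eqref{eq:Lnorm} already gives an approximate inversion formula.

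\begin{corollary}\label{cor:formula}
In the setting of Lemma~\ref{lem:gap}, fix a small $\alpha_0>0$ and define
$P(\alpha)$ from the SRG by
\[
 \Shi\bigl(\tau P(\alpha)\bigr)=\int_\alpha^{\alpha_0}\frac{d\beta}{r_T(\beta)}.
\]
Then $T(P(\alpha))=\alpha+O(e^{-\delta P(\alpha)})$ as $\alpha\downarrow0$, for
some $\delta>0$.
\end{corollary}

\begin{proof}
We have $|\Shi(\tau P)-\Shi(\tau p)|\leq e^{\theta\tau\rho+o(\rho)}$. Hence
$P\sim\rho$, and the mean value theorem gives
$|P-p|\leq e^{-(1-\theta)\tau\rho+o(\rho)}$. Finally $T(p)=\alpha$ and $T'$ is
bounded for large real arguments.
\end{proof}

To recover the operator on the whole horizon we must show that, for two
systems, most of the error cancels. The following estimate is used for this.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C$ with the following property. If $\bL_1$ has
rank one, and $\bM$ and $\bL_2-\bL_1$ have norm at most $\norm{\bL_1}/20$, then
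\[
 \bigl|\norm{\bL_1+\bM}-\norm{\bL_1}-\norm{\bL_2+\bM}+\norm{\bL_2}\bigr|
 \leq C\,\frac{\norm{\bM}\,\norm{\bL_1-\bL_2}}{\norm{\bL_1}}.
\]
\end{lemma}

\begin{proof}
Scale so that $\norm{\bL_1}=1$. If $\norm{\bX-\bL_1}\leq1/10$, then $\bX^*\bX$ is
within $1/4$ of the rank-one projection $\bL_1^*\bL_1$. The circle
$|\lambda-1|=1/2$ thus encloses just the simple eigenvalue $\norm{\bX}^2$, and
the resolvent has norm at most $4$ on this circle. By the perturbation theory
of an isolated simple eigenvalue~\cite[Chapter~VII]{Kato}, the second
derivatives of $\bX\mapsto\norm{\bX}$ are bounded on this ball by an absolute
constant. The left-hand side is a mixed second difference of this function.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:scalar}
Let $T_1$ and $T_2$ be real scalar transfer functions of finite relative
degree, and let $\tau>0$. Then $\srg{\bT_1^\tau}$ and $\srg{\bT_2^\tau}$ agree
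near $d_1$ if and only if $\bT_1^\tau=\bT_2^\tau$.
\end{theorem}

\begin{proof}
Suppose that the SRGs agree near $d_1$. By Lemma~\ref{lem:germ} we may take
$d_1=d_2=0$, and $r_{T_1}=r_{T_2}$ near $0$. Apply Lemma~\ref{lem:gap} to $T_j$
or $-T_j$. When $\alpha$ has the sign of $h_j$, it gives
$\log(1/r_{T_j}(\alpha))\sim\tau|h_j/\alpha|^{1/\nu_j}$. On the other side the
growth is at most a fixed proper fraction of this. Hence $\nu_1=\nu_2$ and
$h_1=h_2$. Changing the sign of both systems if necessary, assume that
$h_1>0$. The two systems now share $\rho$ and $\theta$. Let $p_j,\bL_j,\bM_j$ be
as in Lemma~\ref{lem:gap}, with $\alpha\downarrow0$.

Put $\Delta=T_1-T_2$ and
\[
 a=-\limsup_{x\to+\infty}\frac{\log|\Delta(x)|}{x}\in[0,\infty].
\]
Fix a closed half-plane on which $\Delta$ is bounded and analytic. For
$0\leq a'<a$, the function $e^{a's}\Delta(s)$ is of exponential type, and it is
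bounded on the real axis and on the boundary line. By the
Phragm\'en--Lindel\"of principle it is bounded in both quadrants, and hence by
its supremum on the line. Letting $a'$ increase, we see that $e^{a's}\Delta(s)$
is bounded for every finite $a'\in[0,a]$. If $a\geq\tau$, this gives
$\bT_1^\tau=\bT_2^\tau$. We therefore assume that $a<\tau$, and seek a
contradiction.

The key estimate is
\begin{equation}\label{eq:key}
 \bigl|\norm{\bL_1}-\norm{\bL_2}\bigr|\leq e^{\theta(\tau-a)\rho+o(\rho)}.
\end{equation}
We know that $\norm{\bL_1+\bM_1}=\norm{\bL_2+\bM_2}$. If $a=0$, then
\eqref{eq:key} follows at once from~\eqref{eq:Mbound}. Let $a>0$. On the line
$\Re s=\theta\rho$, the symbol of $\bM_1-\bM_2$ is
$-\Delta/((T_1-\alpha)(T_2-\alpha))$. By \eqref{eq:line} and~\eqref{eq:Mbound},
\begin{equation}\label{eq:Mdiff}
 \norm{\bM_1-\bM_2}\leq e^{\theta(\tau-a)\rho+o(\rho)}.
\end{equation}
Next, $\Delta(p_1)=T_2(p_2)-T_2(p_1)$, so the mean value theorem gives
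\begin{equation}\label{eq:pdiff}
 |\Delta(p_1)|=|p_1-p_2|\,e^{o(\rho)}.
\end{equation}
In particular $|p_1-p_2|\leq e^{-a\rho+o(\rho)}$. By Cauchy's estimate
$\Delta'(p_1)=O(e^{-ap_1})$ and $T_2''$ is bounded. Since
$|T_j'(p_j)|=e^{o(\rho)}$, it follows that
$|1/T_1'(p_1)-1/T_2'(p_2)|\leq e^{-a\rho+o(\rho)}$. Together with
$\norm{\partial_p\bE_p}\leq\tau^2e^{\tau p}$, this yields
\[
 \norm{\bL_1-\bL_2}/\norm{\bL_1}\leq e^{-a\rho+o(\rho)}.
\]
Lemma~\ref{lem:smooth} therefore applies with $\bM=\bM_1$, and gives
\[
 \bigl|\norm{\bL_1}-\norm{\bL_2}\bigr|
 \leq\norm{\bM_1-\bM_2}+e^{(\theta\tau-a)\rho+o(\rho)}.
\]
Since $\theta\tau-a\leq\theta(\tau-a)$, this and~\eqref{eq:Mdiff}
prove~\eqref{eq:key}.

Now integrate~\eqref{eq:key} from $\alpha$ to a fixed small $\alpha_0$.
By~\eqref{eq:Lnorm},
\[
 |\Shi(\tau p_1)-\Shi(\tau p_2)|\leq e^{\theta(\tau-a)\rho+o(\rho)}.
\]
The mean value theorem and~\eqref{eq:pdiff} turn this into
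\[
 |\Delta(p_1)|\leq e^{-\tau\rho+\theta(\tau-a)\rho+o(\rho)}.
\]
As $\alpha\downarrow0$, the point $p_1\sim\rho$ runs through all large real
numbers. The definition of $a$ then gives $a\geq\tau-\theta(\tau-a)$, that is,
$(1-\theta)(\tau-a)\leq0$. This contradicts $a<\tau$. The converse implication
is immediate.
\end{proof}

\begin{corollary}\label{cor:rational}
Two scalar proper real-rational transfer functions with the same closed SRG on
one horizon $\tau>0$ are equal.
\end{corollary}

\begin{proof}
The impulse responses are analytic for $t>0$, so the truncated operator
determines the transfer function. Constants are exactly the systems whose SRG
is one real point. Theorem~\ref{thm:scalar} covers all the others.
\end{proof}

\section{Recovery of multivariable state-space models}\label{sec:mimo}

We now consider $T(s)=C(sI-A)^{-1}B$, with $A\in\R^{n\times n}$,
$B\in\R^{n\times m}$, $C\in\R^{m\times n}$ and $n\geq m\geq2$. To leading order,
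the gap near the origin sees only the fastest unstable closed-loop modes at
high gain. We will show that it determines the angles associated with one
pair of modes. Analytic continuation in the gain then carries this information
to every pair, and the transfer matrix can be reassembled.

\subsection{A generic class of models}
Define the polynomials
\begin{gather*}
 \chi(s,k)=\det(sI-A-kBC),\qquad N(s,k)=C\adj(sI-A-kBC)B,\\
 \psi(s,s',k)=\tr\bigl(N(s,k)N(s',k)^\top\bigr).
\end{gather*}
Call $k\in\Cx$ \emph{regular} if $\psi(p,p',k)\neq0$ for all roots $p,p'$ of
$\chi(\cdot,k)$, including $p=p'$.

\begin{definition}\label{def:generic}
The model $(A,B,C)$ is \emph{generic} if the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item The singular values of $CB$ are distinct, and its eigenvalues satisfy no
non-trivial relation $\sum_{j=1}^mq_j\lambda_j=0$ with
$q_j\in\{0,\pm1,\pm2\}$.
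\item The polynomial $\chi$ has $n$ distinct roots over $\Cx(k)$, and its
Galois group is the full symmetric group $S_n$.
\item There are regular $k_0$ and $k_1$ such that $\chi(0,k_0)=0$ and
$\chi(\cdot,k_1)$ has a multiple root.
\end{enumerate}
\end{definition}

Condition (G2) says that moving a complex gain around loops can permute the
closed-loop poles arbitrarily. The class is invariant under $T\mapsto-T$ and
$T\mapsto T^\top$. The next result justifies its name.

\begin{proposition}\label{prop:generic}
For all $n\geq m\geq2$, the generic models form an open set whose complement is
contained in a proper algebraic subset. In particular they are dense and have
full measure.
\end{proposition}

\begin{proof}
Condition (G1) is the non-vanishing of a non-zero polynomial in the entries of
$CB$, and $CB$ can be any real matrix. Let $\mathcal{U}$ be the set of
\emph{complex} triples that satisfy (G2) and (G3).

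The set $\mathcal U$ is open. Indeed, the Galois group is the monodromy group,
and the permutations induced by finitely many loops persist under small
perturbations. Under (G2), $\chi(0,\cdot)$ and the discriminant of $\chi$ are
non-zero polynomials in $k$. Their zeros therefore persist, and regular zeros
remain regular.

The set $\mathcal U$ is also constructible. Condition (G2) is equivalent to
irreducibility of the Galois resolvent
$\prod_{\pi\in S_n}(y-\sum_jx_jp_{\pi(j)})$ in $\Cx[y,x_1,\dots,x_n,k]$, where
the $p_j$ are the roots of $\chi$. Its coefficients are polynomials in
$(A,B,C)$. Thus both conditions are defined by polynomial equations and
quantifiers over $\Cx$, and Chevalley's theorem applies.

Finally, $\mathcal U$ is not empty. For a minimal realisation of
$\diag(1/(s^n-ns),0,\dots,0)$ we have $\chi=s^n-ns-k$ and $\psi\equiv1$, so (G3)
holds. The critical points of $s^n-ns$ are simple and have distinct critical
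values. The monodromy group is therefore transitive and generated by
transpositions, so it is $S_n$.

A constructible set with non-empty interior contains the complement of an
algebraic hypersurface, and a non-zero polynomial cannot vanish at all real
points.
\end{proof}

We now state the second main result. A tilde marks the objects that belong to
a second model.

\begin{theorem}\label{thm:mimo}
Let $T$ and $\tilde T$ be the transfer matrices of two generic models, possibly
of different sizes and orders, and let $\tau>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\srg{\bT^\tau}$ and $\srg{\tilde\bT^\tau}$ agree near $0$.
\item $\cl\srg{\bT^\tau}=\cl\srg{\tilde\bT^\tau}$.
\item The sizes and orders coincide, and there is a constant real orthogonal
matrix $U$ such that $\tilde T=UTU^\top$ or $\tilde T=UT^\top U^\top$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:assemble}.

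\subsection{Exponential sums}
Let $\K$ be the field of germs at $k=+\infty$ of algebraic functions of $k$.
Its elements have convergent Puiseux expansions. An \emph{exponential sum} is
a finite sum of terms $ae^{g}$, where $a,g\in\K$ and $g=\lambda k+O(1)$ for some
$\lambda\in\Cx$. The \emph{rate} of such a term is $\Re\lambda$. A sum is
\emph{reduced} if its coefficients are non-zero and no two exponents differ by
a constant.

\begin{lemma}\label{lem:exp}
If a reduced exponential sum is $O(e^{ck})$ as $k\to+\infty$, then each of its
terms has rate at most $c$.
\end{lemma}

\begin{proof}
We first recall the classical reason why a non-empty reduced sum cannot vanish
identically. Take a shortest vanishing sum, divide by one term and
differentiate. This gives a shorter reduced sum, because $a'+ag'\neq0$ whenever
$a\neq0$ and $g$ is not constant. Indeed, on a compact Riemann surface carrying
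$a$ and $g$, the form $dg$ has a multiple pole, whereas $da/a$ has only simple
poles.

Now write the given sum as $\sum_\lambda e^{\lambda k}f_\lambda(k)$. Each
$f_\lambda$ has a convergent Puiseux expansion, and is non-zero by the previous
paragraph. If $c_0$ is the largest rate, the sum equals
$k^\beta e^{c_0k}(f(k)+o(1))$ for some rational $\beta$ and some non-zero finite
combination $f$ of functions $e^{i\omega k}$. Such an $f$ does not tend to zero.
Hence $c_0\leq c$.
\end{proof}

The exponents with $g-\lambda k\to0$ form a torsion-free group. Its finitely
generated subgroups are free. By Lemma~\ref{lem:exp}, any finite set of
exponential sums therefore lies in a ring of Laurent polynomials over $\K$.
This ring has unique factorisation, and its units are the single terms.

\subsection{The gap near the origin}
Fix a generic model and put
\[
 S_k(s)=(I-kT(s))^{-1}=I+\sum_{j=1}^n\frac{R_j}{s-p_j},\qquad
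 R_j=\frac{kN(p_j,k)}{\partial_s\chi(p_j,k)},
\]
where $p_1,\dots,p_n\in\K$ are the roots of $\chi$. By Lemma~\ref{lem:germ}, the
SRG near $0$ determines
\[
 \mu(k)\coloneqq\norm{\bS_k^\tau}^2=\bigl(k\,r_T(1/k)\bigr)^{-2}
\]
for all large real $|k|$.

Since $CB$ is invertible with distinct eigenvalues, $BC$ is diagonalisable.
Thus $p_j=\lambda_jk+O(1)$, where the $\lambda_j$ are the eigenvalues of $CB$
together with $n-m$ zeros. Moreover,
\begin{equation}\label{eq:indep}
 \text{no non-trivial rational combination of }p_1,\dots,p_n\text{ is constant.}
\end{equation}
To see this, note that the coefficient vectors of such combinations form an
$S_n$-invariant subspace of $\mathbb{Q}^n$. A non-zero invariant subspace
contains $(1,\dots,1)$ or all vectors with sum zero. The first is excluded by
$\tr CB\neq0$, and the second because the $\lambda_j$ are not all equal.

Each residue has rank one, say $R_j=c_jb_j^\top$ with $b_j,c_j\in\K^m$. Put
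\begin{gather*}
 \phi_{ij}=\tr(R_iR_j^\top)=(c_i^\top c_j)(b_i^\top b_j),\\
 \xi_{ij}=\frac{\tr(R_iR_i^\top R_jR_j^\top)}{\phi_{ii}\phi_{jj}}
         =\frac{(c_i^\top c_j)^2}{(c_i^\top c_i)(c_j^\top c_j)},\qquad
 \eta_{ij}=\frac{\tr(R_i^\top R_iR_j^\top R_j)}{\phi_{ii}\phi_{jj}}
         =\frac{(b_i^\top b_j)^2}{(b_i^\top b_i)(b_j^\top b_j)}.
\end{gather*}
All the $\phi_{ij}$ are non-zero in $\K$, by analytic continuation to a regular
value of $k$. Define $z_j=e^{\tau p_j}$, $Z=\diag(z_j)$, and
\[
 (G_c)_{ij}=\frac{c_i^\top c_j}{p_i+p_j},\qquad
 (G_b)_{ij}=\frac{b_i^\top b_j}{p_i+p_j}.
\]
If $Z$, $G_c$ and $G_b$ are restricted to the indices $1$ and $2$, then the
trace and determinant of $ZG_cZG_b$ are
\begin{align}
 x&=\frac{\phi_{11}}{4p_1^2}z_1^2+\frac{2\phi_{12}}{(p_1+p_2)^2}z_1z_2
      +\frac{\phi_{22}}{4p_2^2}z_2^2,\label{eq:x}\\
 y&=\frac{\phi_{11}\phi_{22}}{16p_1^2p_2^2}(1-w\xi_{12})(1-w\eta_{12})\,z_1^2z_2^2,
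 \qquad w=\frac{4p_1p_2}{(p_1+p_2)^2}.\label{eq:y}
\end{align}

The operator $\bW=\bS_k^\tau-\id$ is Hilbert--Schmidt. The following traces
give access to modes that are not dominant.

\begin{lemma}\label{lem:trace}
For every integer $q\geq2$, the function
$t_q=\tr\bigl((\bS_k^\tau)^*\bS_k^\tau-\id\bigr)^q$ is, for large $k$, a
polynomial of degree at most $2q$ in $z_1,\dots,z_n$ with coefficients in $\K$.
Its homogeneous part of degree $2q$ is $\tr(ZG_cZG_b)^q$.
\end{lemma}

\begin{proof}
Expand $(\bW+\bW^*+\bW^*\bW)^q$ into words in $\bW$ and $\bW^*$. Their lengths
$\ell$ lie between $q$ and $2q$, and only $(\bW^*\bW)^q$ has length $2q$. The
kernel of $\bW$ is real, and equals $\sum_jR_je^{p_j(t-t')}$ for $t>t'$. So the
trace of a word is a $\K$-linear combination of integrals of
\[
 \exp\Bigl(\sum_{l=1}^{\ell}p_{j_l}|v_l-v_{l+1}|\Bigr),\qquad v_{\ell+1}=v_1,
\]
over the part of $[0,\tau]^\ell$ in which the sign of each $v_l-v_{l+1}$ is
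prescribed. Ordering the $v_l$ divides this region into simplices with
vertices in $\{0,\tau\}^\ell$. By the Hermite--Genocchi formula, the integral
over a simplex is a divided difference of $\zeta\mapsto e^{\tau\zeta}$. There is
one node for each vertex, namely the sum of those $p_{j_l}$ for which
$v_l\neq v_{l+1}$ at that vertex. This proves the first claim.

A node with $2q$ summands arises only from $(\bW^*\bW)^q$, at the unique vertex
of its region where the $v_l$ alternate between $0$ and $\tau$. It is a simple
node by~\eqref{eq:indep}. The coefficient of $\prod_lz_{j_l}$ in the integral is
therefore a rational function of the $p_j$ that does not depend on $\tau$. We
identify it by treating the $p_j$ as positive variables and letting
$\tau\to\infty$. If $u_l$ is the distance of $v_l$ from its value at this
vertex, then $|v_l-v_{l+1}|=\tau-u_l-u_{l+1}$, and the region increases to the
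orthant $u_l\geq0$. The coefficient is thus
$\prod_l(p_{j_{l-1}}+p_{j_l})^{-1}$. Multiplying by
$\tr(R_{j_1}^\top R_{j_2}\cdots R_{j_{2q-1}}^\top R_{j_{2q}})$ and summing over the
indices gives $\tr(ZG_cZG_b)^q$.
\end{proof}

An exponential sum determines its exponents only up to constants. The next
lemma removes this ambiguity.

\begin{lemma}\label{lem:shift}
Suppose that two generic models satisfy $\tilde p_1=p_1+\beta$ and
$\tilde\phi_{11}/\tilde p_1^2=\gamma\,\phi_{11}/p_1^2$, with constants $\beta$
and $\gamma\neq0$. Then $\beta=0$ and $\tilde\chi=\chi$.
\end{lemma}

\begin{proof}
Both characteristic polynomials are monic and irreducible over $\Cx(k)$, so
$\tilde\chi(s+\beta,k)=\chi(s,k)$. The hypothesis then says that the polynomial
\[
 s^2\,\tilde\psi(s+\beta,s+\beta,k)-\gamma\,(s+\beta)^2\,\psi(s,s,k)
\]
vanishes at $s=p_1$. It is therefore divisible by $\chi$ in $\Cx[s,k]$.
Evaluating it at $(0,k_0)$ gives $\gamma\beta^2\psi(0,0,k_0)=0$, and so
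$\beta=0$ by (G3).
\end{proof}

\begin{proposition}\label{prop:pair}
Suppose that two generic models satisfy $\mu(k)=\tilde\mu(k)$ for all large
real $|k|$. After possibly changing the sign of both transfer matrices, we have
$\tilde\chi=\chi$, and there is a common labelling of the roots for which
$\tilde x=x$ and $\tilde y=y$.
\end{proposition}

\begin{proof}
Let $\kappa=\max_j|\Re\lambda_j|$. By (G1), $\kappa>0$, and the maximum is
attained either by one real eigenvalue or by one conjugate pair. We call these
eigenvalues, and the corresponding roots, \emph{dominant}. Change the sign of
both systems, if necessary, so that they have real part $+\kappa$ for $T$.
Label them $\lambda_1$, or $\lambda_1,\lambda_2$ with $\Im\lambda_1>0$.

Choose $\kappa'\in(0,\kappa)$ larger than $|\Re\lambda_j|$ for all the other
$j$. On the line $\Re z=\kappa'$, the function $S_k(|k|z)$ converges uniformly to
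the bounded function $(I\mp CB/z)^{-1}$ as $k\to\pm\infty$. For $k\to-\infty$
there are no poles to the right of this line, so
$\norm{\bS_k^\tau}=O(e^{\kappa'\tau|k|})$. For $k\to+\infty$,
Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:SLM}
 \bS_k^\tau=\bL+\bM,\qquad \bL=\sum_{j\text{ dominant}}R_j\bE_{p_j},\qquad
 \norm{\bM}=O(e^{\kappa'\tau k}).
\end{equation}
The kernel of $\bL$ is real and equals
$\sum_jz_jc_je^{-p_j(\tau-t)}e^{-p_jt'}b_j^\top$. Hence the non-zero eigenvalues
of $\bL^*\bL$ are those of $ZG_cZG_b$, once the matrices are restricted to the
dominant indices and the $(i,j)$ entries of $G_c$ and $G_b$ are multiplied by
$1-(z_iz_j)^{-1}$. It follows that $\tr\bL^*\bL$ differs by at most $e^{o(k)}$
from $x$ in the case of a pair, and from the first term of $x$ in the real
case. By Lemma~\ref{lem:exp},
\[
 \limsup_{k\to+\infty}\frac{\log\mu(k)}{k}=2\kappa\tau
 >\limsup_{k\to-\infty}\frac{\log\mu(k)}{|k|}.
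\]
The same argument applies to $\tilde T$ or $-\tilde T$. So the dominant
eigenvalues of $\tilde T$ also have real part $+\kappa$. We label them in the
same way, use one $\kappa'$ for both models, and let $k\to+\infty$.

\emph{Case 1: one of the models has a dominant pair.} By symmetry, let it be
$T$. Put $f(\zeta)=\zeta^2-x\zeta+y$. If $\tilde T$ also has a dominant pair,
define $\tilde f$ in the same way. Otherwise put
$\tilde f(\zeta)=\zeta^2-\zeta\,\tilde\phi_{11}\tilde z_1^2/(4\tilde p_1^2)$.
From \eqref{eq:SLM} and the description of $\bL^*\bL$, both $f(\mu)$ and
$\tilde f(\mu)$ are $O(e^{(4\kappa\tau-\delta)k})$ for some $\delta>0$.

Give the variable and the linear coefficients weight one, and the constant
coefficients weight two. The resultant of $f$ and $\tilde f$ has weight four,
and is a combination of $f(\mu)$ and $\tilde f(\mu)$ with polynomial multipliers
of weight two. It is therefore $O(e^{(8\kappa\tau-\delta/2)k})$. It is also an
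exponential sum all of whose terms have rate $8\kappa\tau$. By
Lemma~\ref{lem:exp}, it is zero.

We claim that $f$ is irreducible over the fraction field of any Laurent ring
as above that contains its terms. For real $k$ we have $p_2=\bar p_1\neq p_1$,
and we may take $c_2=\bar c_1$. The determinant of the restricted $G_c$ is then
\[
 \frac{|c_1^\top c_1|^2}{4|p_1|^2}-\frac{\norm{c_1}^4}{4(\Re p_1)^2}<0,
\]
and likewise for $G_b$. So $y$ is non-zero, and is a unit. If $f$ were
reducible, its two roots would lie in the Laurent ring and be units. Their sum
$x$ would have at most two terms, whereas \eqref{eq:x} has three.

It follows that $\tilde f=f$. In particular $\tilde T$ has a dominant pair,
$\tilde x=x$ and $\tilde y=y$. In $\tilde x=x$, compare the terms whose exponent
has the largest imaginary part. This gives the hypotheses of
Lemma~\ref{lem:shift}. Hence $\tilde\chi=\chi$ and $\tilde p_1=p_1$, and
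$\tilde p_2=p_2$ by conjugation.

\emph{Case 2: both models have a real dominant eigenvalue.} Now $\bL$ has rank
one. Apart from one eigenvalue $\mu-1$, the eigenvalues of
$(\bS_k^\tau)^*\bS_k^\tau-\id$ have modulus at most $\max(1,\norm{\bM}^2)$. The
sum of their squares is at most $e^{Ck}$ for some constant $C$, since the
kernel of $\bW$ is at most exponentially large in $k$. As $\mu=\tilde\mu$, we
obtain
\[
 t_q-\tilde t_q=O\bigl(e^{(C+2q\kappa'\tau)k}\bigr),
\]
with $C$ independent of $q$. Fix $q$ so large that
$(2q-4)\kappa\tau>C+2q\kappa'\tau$. By Lemmas \ref{lem:exp}
and~\ref{lem:trace}, the terms of rate at least $(2q-4)\kappa\tau$ in $t_q$ and
$\tilde t_q$ coincide.

The only term of $t_q$ of rate $2q\kappa\tau$ is
$(\phi_{11}z_1^2/4p_1^2)^q$, and similarly for $\tilde t_q$. The quantities in
brackets are positive for real $k$, so they are equal. Lemma~\ref{lem:shift}
gives $\tilde\chi=\chi$ and $\tilde p_1=p_1$, and then
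$\tilde\phi_{11}=\phi_{11}$. Label the remaining roots identically. A Galois
automorphism that exchanges $p_1$ and $p_2$ gives $\tilde\phi_{22}=\phi_{22}$.

By~\eqref{eq:indep}, we may now compare the coefficients of $z_1^{2q-1}z_2$ and
$z_1^{2q-2}z_2^2$. Both monomials have rate at least $(2q-4)\kappa\tau$. When
$z_3=\dots=z_n=0$, Newton's identities give
\[
 \tr(ZG_cZG_b)^q\equiv x^q-qx^{q-2}y\pmod{z_2^4}.
\]
The first coefficient therefore gives $\tilde\phi_{12}=\phi_{12}$, so that
$\tilde x=x$. The second then gives $\tilde y=y$.
\end{proof}

\subsection{Reassembling the transfer matrix}\label{sec:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:mimo}]
Orthogonal similarity preserves the SRG. The truncation of $T^\top$ is
unitarily equivalent to $(\bT^\tau)^*$, by time reversal on $[0,\tau]$. An
invertible operator and its adjoint have the same maximum and minimum gains.
So $T$ and $T^\top$ give the same annuli for $\alpha\neq0$, and by continuity
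also for $\alpha=0$. Thus (iii) implies (ii), by \cite[Corollary~1]{NP}. Clearly
(ii) implies (i).

Assume (i), and apply Proposition~\ref{prop:pair}. In particular
$\tilde n=n$. By~\eqref{eq:x}, the two models have the same $\phi_{11}$,
$\phi_{12}$ and $\phi_{22}$. Hence they have the same product
$\xi_{12}\eta_{12}=\phi_{12}^2/(\phi_{11}\phi_{22})$. By~\eqref{eq:y} they also
have the same sum $\xi_{12}+\eta_{12}$. Since $\K$ is a field, the unordered
pairs $\{\xi_{12},\eta_{12}\}$ and $\{\tilde\xi_{12},\tilde\eta_{12}\}$
coincide. Transposing $\tilde T$ exchanges $\tilde\xi$ and $\tilde\eta$, so we
may assume that the ordered pairs coincide. The Galois group permutes the
$R_j$ and the $\tilde R_j$ together with the $p_j$. By (G2),
\begin{equation}\label{eq:all}
 \tilde\phi_{ij}=\phi_{ij},\qquad\tilde\xi_{ij}=\xi_{ij},\qquad
 \tilde\eta_{ij}=\eta_{ij}\qquad\text{for all }i,j.
\end{equation}

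This determines the normalised inner products up to sign. To fix the signs
when $n\geq3$, put $Q_j=N(p_j,k)N(p_j,k)^\top$ and
$\Theta_{ijl}=\tr(Q_iQ_jQ_l)$ for distinct $i,j,l$. By~\eqref{eq:all}, the two
models have the same $\tr Q_i$ and $\tr(Q_iQ_j)$. The $Q_j$ are symmetric and of
rank one, so
\[
 \Theta_{ijl}^2=\tr(Q_iQ_j)\tr(Q_jQ_l)\tr(Q_lQ_i).
\]
Hence $\tilde\Theta_{ijl}=\varepsilon\Theta_{ijl}$ with $\varepsilon=\pm1$, and
by (G2) the sign is the same for all triples. Continue these identities
analytically and let $k\to k_1$. Choose the indices so that $p_i$ and $p_j$ tend
to the same root. Then $Q_i$ and $Q_j$ have the same limit, of rank at most one,
and so do $\tilde Q_i$ and $\tilde Q_j$. Consequently both $\Theta_{ijl}$ and
$\tilde\Theta_{ijl}$ tend to the limit of $\tr(Q_i)\tr(Q_iQ_l)$. If $cb^\top$ and
$c'b'^\top$ are the limits of $N(p_i,k)$ and $N(p_l,k)$, this limit is
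\[
 (c^\top c)(b^\top b)^2(b'^\top b')(c^\top c')^2,
\]
which is non-zero because $k_1$ is regular. So $\varepsilon=1$. The same
argument applies with $N^\top N$ in place of $NN^\top$.

Now fix a large real $k$. Rescale the vectors so that $R_j=a_jc_jb_j^\top$ with
$c_j^\top c_j=b_j^\top b_j=1$, and do the same for $\tilde R_j$.
By~\eqref{eq:all}, we can choose the signs of the $\tilde c_j$ so that
$\tilde c_1^\top\tilde c_j=c_1^\top c_j$ for all $j$. These numbers are non-zero,
so equality of the triple products gives
$\tilde c_i^\top\tilde c_j=c_i^\top c_j$ for all $i,j$. In the same way we arrange
that $\tilde b_i^\top\tilde b_j=b_i^\top b_j$. Equality of the $\phi_{ij}$ then
gives $\tilde a_i\tilde a_j=a_ia_j$. After changing the sign of all the
$\tilde c_j$ if necessary, $\tilde a_j=a_j$ for all $j$.

Since $\sum_jR_j=kCB$ is invertible, the $c_j$ span $\Cx^m$, and so do the
$b_j$. The matrix $(c_i^\top c_j)$ thus has rank $m$. The same holds for the
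second model, so $\tilde m=m$. Two spanning families with the same inner
products satisfy the same linear relations. Hence there are complex matrices
$U,V$ with $U^\top U=V^\top V=I$, $\tilde c_j=Uc_j$ and $\tilde b_j=Vb_j$. Then
$\tilde R_j=UR_jV^\top$ for all $j$. As $S_k-I=k(T^{-1}-kI)^{-1}$, we conclude
that
\begin{equation}\label{eq:UV}
 \tilde T^{-1}-kI=V(T^{-1}-kI)U^\top,\qquad \tilde C\tilde B=U\,CB\,V^\top .
\end{equation}

So far $U$ and $V$ may depend on $k$. The second identity shows that $U$
conjugates the real symmetric matrix $CB(CB)^\top$ into
$\tilde C\tilde B(\tilde C\tilde B)^\top$. The eigenvalues are distinct by (G1).
So $U$ maps each real unit eigenvector of the first matrix to a multiple of the
corresponding real unit eigenvector of the second. Since $U^\top U=I$, the
multiple is $\pm1$. Therefore $U$ is real and belongs to a finite set that does
not depend on $k$, and $V$ is determined by $U$. Some pair $(U,V)$ must occur
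for two different values of $k$. Subtracting the first identity
in~\eqref{eq:UV} for these two values gives $VU^\top=I$. Thus $V=U$ and
$\tilde T=UTU^\top$.
\end{proof}

\begin{remark}
Theorems \ref{thm:scalar} and~\ref{thm:mimo} concern exact data. The distances
used in the proofs are exponentially small, and we make no claim of stability
under measurement noise.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Reading a system from its SRG}
For $T(s)=h/(s+b)$ with $h>0$, we have $p(\alpha)=h/\alpha-b$.
Lemma~\ref{lem:gap} gives
\[
 r_T(\alpha)\sim2\alpha\,e^{b\tau}e^{-h\tau/\alpha}\qquad(\alpha\downarrow0).
\]
The exponent of the gap gives $h$, and its prefactor gives the pole. As
$\tau\to\infty$ the gap closes. For $b>0$ the limit of the SRGs is the closed
disc with diameter $[0,h/b]$, by \cite[Theorems 2 and~4]{NP}, and only the ratio
$h/b$ remains. So the horizon must be finite.

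\subsection{The role of the hypotheses}
Dead time is excluded from Theorem~\ref{thm:scalar} for a reason. Let
$T(s)=e^{-s}/(s+1)$ and $1<\tau\leq2$. Multiplication by the function that
equals $1$ on $[0,1)$ and $-1$ on $[1,\tau]$ is unitary, and it conjugates
$\bT^\tau\neq0$ into $-\bT^\tau$. These two different operators have the same
SRG.

Real coefficients are also needed. Multiplication by $e^{i\omega t}$ shows that
$T(s)$ and $T(s+i\omega)$ have the same SRG on every horizon.

Finally, Theorem~\ref{thm:mimo} does not hold for all models. Consider
$T_\beta(s)=\diag(1/s,\beta/s)$ with $0<\beta<1$. After a rescaling and a shift
of time, the truncation of $\beta/s$ becomes the restriction of the truncated
integrator to signals supported in $[(1-\beta)\tau,\tau]$. The second channel
therefore changes none of the maximum or minimum gains, and the closed SRG is
the same for every $\beta$. Here $\chi=(s-k)(s-\beta k)$ is reducible, so
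continuation in the gain cannot reach the hidden mode.

\section{Conclusions}
One finite-horizon SRG is a complete invariant of the truncated operator among
real scalar systems of finite relative degree. Within a generic class of
strictly proper real state-space models, it determines the transfer matrix up
to orthogonal similarity and transposition. For these systems, the familiar
loss of frequency and directional information occurs only in the limit of an
infinite horizon. We have not treated multivariable models with a general
feedthrough matrix, or systems with dead time on long horizons. It also remains
open how accurately a system can be estimated from an approximate SRG.

\end{document}
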